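\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\DD}{\mathcal D}
\newcommand{\CC}{\mathcal C}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Recovering the division rule of cells from one snapshot\\ of their sizes and of a bursty reporter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can one snapshot of a growing population tell which variable makes its cells divide? Sizes alone cannot. We show that it becomes possible when the cells also carry a stable passive reporter, produced in random bursts and shared at division in proportion to size. The division rate $B(a,x)$ is an unknown continuous function of the hidden increment $a$ and of the size $x$. We assume that a cell able to divide stays able to, that division ratios avoid a neighbourhood of $0$ and $1$, and that the number of bursts per unit of growth is bounded. Bursts are exponential, or have any phase-type law if there is a minimal cell size. Sizes are measured exactly, and the reporter with an unknown light-tailed error. We prove that the steady law of size and reporter determines the joint law of $(a,x)$. If newborn cells do not divide and the Malthus parameter is given, it determines at once the division rate, the growth rate, the division kernel and all the characteristics of the reporter. For a calibrated reporter and a $C^s$ class of models with a minimal size, the minimax rate for estimating $B$ uniformly on a compact set from $n$ cells is $(\log\log n/\log n)^s$.
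\end{abstract}

\section*{Introduction}

Structured population equations describe division by a rate which depends on a few traits of the cell. Time-lapse microscopy gives access to these traits, but snapshots of a population are much easier to obtain. Starting with Perthame and Zubelli~\cite{PZ}, a series of works has shown how to recover a size-dependent division rate from the steady size distribution, see~\cite{DHRR} and the review~\cite{DH}.

Doumic, Olivier and Robert~\cite{DOR} raised a more general question: whether the dependence on a trait which is \emph{not} measured can be recovered from another variable. They studied the adder model~\cite{Amir,TA}, where division depends on the size added since birth, and gave a reconstruction formula conditional on the non-vanishing of a Fourier transform. One of their motivations was the work of Banks and co-authors~\cite{Banks}, in which the measured quantity is a fluorescence with no influence on division, and the main difficulty is to find the variable which does have one.

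The reconstructions of~\cite{DHRR,DOR,PZ} require the structuring variable to be chosen beforehand, and the growth rate and the division kernel to be known. With sizes alone the first requirement cannot be lifted, since every steady size distribution is also produced by a rate depending on size only. The difficulty of separating division models by population data is documented in~\cite{VMR}. Likewise, the classical methods for extracting the growth rate from a snapshot need the sizes of newborn and dividing cells~\cite{CR}, or markers of progress in the cell cycle~\cite{Kafri}.

In this article we show that all three requirements can be lifted by measuring one more number per cell: the amount of a stable protein which has no role in the cell cycle. We use the standard description of expression by random bursts~\cite{FCX}. Its coupling with growth and division has been studied as a direct problem and through parametric fits~\cite{JKO,JSG,TS}, and snapshots of reporters have been used to constrain gene regulation~\cite{JWH}. We know of no earlier result which identifies a general division rule from such data.

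The idea is the following. A burst produced by an ancestor has been reduced by at least one division, whereas a burst produced by the observed cell has not. The first singularity of the Laplace transform of the reporter therefore comes from the current cell cycle only. Near this singularity, the data are the product of two triangular operators of opposite orientations, one describing survival and the other inheritance. Such a factorization is unique, as in the theories of Gelfand--Levitan~\cite{GL} and Gohberg--Krein~\cite{GK}.

\subsection*{The increment-and-size model}

A cell of size $x$, born with size $y$, has increment $a=x-y$. It grows at speed $g(x)$ and divides at rate $g(x)B(a,x)$. Its daughters have sizes $Rx$ and $(1-R)x$, where $R$ is drawn from a law $\kappa$ symmetric about $1/2$. The adder is the case $B=B(a)$ and the sizer the case $B=B(x)$. Since age is a function of $(a,x)$, rules involving age have the same form. Let $G$ be an antiderivative of $1/g$, and for $y\le x$ let
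\[
S(y,x)=\exp\Big(-\int_y^xB(t-y,t)\,dt\Big),\qquad K(y,x)=-\partial_xS(y,x).
\]
A population in steady growth has a Malthus parameter $\lambda>0$ and a density $U(a,x)$ such that
\begin{equation}\label{eq:pde}
\lambda U+\partial_a(gU)+\partial_x(gU)+gBU=0,\qquad g(x)U(0,x)=2\iint (gBU)\Big(a,\frac xr\Big)\,da\,\frac{\kappa(dr)}r .
\end{equation}
Integration in $a$ shows that the size marginal of $U$ is also a steady distribution for the sizer with rate $\int BU\,da/\int U\,da$. This is the obstruction mentioned above.

We use~\eqref{eq:pde} integrated along characteristics. A \emph{steady state} is a number $\lambda>0$ and a probability density $\beta$, that of the birth sizes, such that
\begin{equation}\label{eq:beta}
\beta(y)=\int\ell\Big(\frac yr\Big)\frac{\kappa(dr)}r,\qquad \ell(x)=2\int_0^x\beta(y)K(y,x)e^{-\lambda(G(x)-G(y))}dy .
\end{equation}
Then $\ell$ is the density of the sizes at division, and $U$ is the probability density
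\begin{equation}\label{eq:U}
U(x-y,x)=w(x)\,S(y,x)\,m(y),\qquad w=\frac{e^{-\lambda G}}g,\qquad m=2\lambda\beta e^{\lambda G}.
\end{equation}
As in~\cite{DOR}, existence of a steady state is a hypothesis (see~\cite{GM} for the adder). Uniqueness is not needed. We write $y_-\ge0$ for the left end of the support of $\beta$.

\subsection*{A passive reporter}

The reporter is produced in bursts at rate $g(x)h(x)$, so that $h$ is the mean number of bursts per unit of growth. The bursts are independent, with law $\mu$ on $(0,\infty)$. The reporter is not degraded, and the daughters receive the fractions $R$ and $1-R$ of it. If $H$ is an antiderivative of $h$, the amount $C$ produced between the sizes $y$ and $x$ satisfies
\begin{equation}\label{eq:C}
\E\, e^{\theta C}=e^{\psi(\theta)(H(x)-H(y))},\qquad \psi(\theta)=\int (e^{\theta z}-1)\,\mu(dz).
\end{equation}

By~\eqref{eq:beta}, for a cell born with size $y$, the birth size $y'$ of its mother and the fraction $r$ it received have a joint law proportional to
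\begin{equation}\label{eq:back}
\beta(y')K(y',y/r)e^{-\lambda(G(y/r)-G(y'))}\,\mathbf 1_{y'<y/r}\,dy'\,\frac{\kappa(dr)}r .
\end{equation}
Iterating from $Y_0=y$ gives the birth sizes $Y_k$, division sizes $X_k$ and fractions $R_k$ of its ancestors, with $Y_{k-1}=R_kX_k$ for $k\ge1$. In the steady regime, the amount of reporter inherited by the cell is
\[
Q=\sum_{k\ge1}\Pi_kC_k,\qquad \Pi_k=R_1\cdots R_k,
\]
where, given the ancestors, the $C_k$ are independent and follow~\eqref{eq:C} between $Y_k$ and $X_k$.

A cell picked in the population has birth size $Y$ and size $X$, with $(X-Y,X)\sim U$. We observe
\[
X\qquad\text{and}\qquad Z=Q+C_0+\eps .
\]
Here $C_0$ is the amount produced between $Y$ and $X$, and $\eps$ is a measurement error independent of everything else. Given $(Y,X)$, the three terms are independent and the law of $Q$ depends on $Y$ only.

\subsection*{Formulation of the inverse problem}

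A \emph{model} consists of $g,B,\kappa,h,\mu$, the law of $\eps$ and a steady state, subject to the following assumptions.
\begin{itemize}
\item[(H1)] $g$ is continuous and positive on $(0,\infty)$, and $G(\infty)=\infty$. The rate $B\ge0$ is continuous on $\{0\le a\le x\}$, and $B(a,x)>0$ implies $B(a+t,x+t)>0$ for all $t>0$. The law $\kappa$ is supported in $[r_0,1-r_0]$ for some $r_0>0$.
\item[(H2)] $h$ is continuous, positive and bounded on $[0,\infty)$. For some $\theta_0\in(0,\infty)$, the function $\psi$ is finite on $(-\infty,\theta_0)$ and extends meromorphically near $\theta_0$, with a pole at $\theta_0$. If $y_-=0$, the law $\mu$ is exponential, with arbitrary mean.
\item[(H3)] $\E\, e^{\theta\eps}<\infty$ for some $\theta>\theta_0$.
\end{itemize}
The condition on $\psi$ holds for exponential bursts, where $\psi(\theta)=\theta/(\theta_0-\theta)$, and for all phase-type laws, since their transforms are rational. We have $y_->0$ as soon as cells below some size do not divide. Assumption (H3) allows $\eps=0$, bounded errors and Gaussian errors.

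\begin{center}
\fbox{\begin{minipage}{0.72\textwidth}\centering
Given $\lambda$ and the law of $(X,Z)$, can we recover $B(a,x)$\\ without knowing $g$, $\kappa$, or the characteristics of the reporter?
\end{minipage}}
\end{center}

Section~\ref{sec:id} answers this question. Section~\ref{sec:stat} gives the optimal rate of estimation from a sample when the reporter is calibrated. In Section~\ref{sec:disc} we give a variant which estimates the slope of a linear size control at the parametric rate, and we discuss the assumptions.

\section{Identification in a deterministic setting}\label{sec:id}

For $y>y_-$ we put
\[
\Phi(y,\theta)=\E\big[e^{\theta(Q+\eps)}\mid Y=y\big].
\]
By~\eqref{eq:U} and~\eqref{eq:C}, for $0\le\theta<\theta_0$ the measure $\E[e^{\theta Z};X\in dx]$ has density
\begin{equation}\label{eq:M}
M(x,\theta)=w(x)\int_{y_-}^xS(y,x)\,m(y)\,\Phi(y,\theta)\,e^{\psi(\theta)(H(x)-H(y))}\,dy .
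\end{equation}
The left-hand side is observed, and every factor on the right is unknown. What allows us to separate them is that $\Phi$ is regular at the pole of $\psi$.

\begin{lemma}\label{lem:basic}
In any model the following holds.
\begin{enumerate}
\item[(i)] $\beta$ is continuous on $(0,\infty)$, bounded on bounded sets, and positive exactly on $(y_-,\infty)$. Moreover $B(x-y,x)=0$ for $y_-<y<x<2y_-$.
\item[(ii)] Let $\theta_1>\theta_0$ satisfy $(1-r_0)\theta_1<\theta_0$ and $\E\, e^{\theta_1\eps}<\infty$. Then $\E[e^{\theta_1Q}\mid Y=y]\le e^{Cy}$ for some $C$. The function $\Phi(y,\cdot)$ is continuous on the strip $0\le\operatorname{Re}\theta\le\theta_1$, holomorphic inside, and bounded by $Ce^{Cy}$. On $[0,\theta_1]$ it is bounded below by a positive constant independent of $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By~\eqref{eq:beta}, $\ell(x)\le2\sup_{a\le x}B(a,x)$. Boundedness and continuity of $\ell$, and then of $\beta$, follow by dominated convergence. By (H1), if $\ell(x)>0$ then $\ell>0$ on $[x,\infty)$, so that $\{\ell>0\}=(x_-,\infty)$ for some $x_-\ge0$. Hence $\beta(y)>0$ exactly when $y>r_-x_-$, where $r_-=\min\operatorname{supp}\kappa\le1/2$. Thus $x_-\ge2y_-$, and the last assertion expresses that $\ell=0$ on $(0,2y_-)$.

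(ii) Since $\Pi_k\le1-r_0$, the convexity of $\psi$ gives $\psi(\Pi_k\theta_1)\le C\,\Pi_k$. As $h$ is bounded,
\[
\sum_{k\ge1}\psi(\Pi_k\theta_1)\big(H(X_k)-H(Y_k)\big)\le C\sum_{k\ge1}\Pi_k(X_k-Y_k)=C\sum_{k\ge1}(\Pi_{k-1}Y_{k-1}-\Pi_kY_k)\le Cy,
\]
with $\Pi_0=1$. The bound on $Q$ follows from~\eqref{eq:C}, and it implies the assertions on the strip. Finally $Q\ge0$, so that $\Phi(y,\theta)\ge\E\, e^{\theta\eps}$ for $\theta\in[0,\theta_1]$.
\end{proof}

We can now state the main result. Coefficients are compared only on the states visited by the population, that is for $x>y_-$ and $x-a>y_-$.

\begin{theorem}\label{th:id}
Consider two models satisfying (H1)--(H3) in which $(X,Z)$ has the same law.
\begin{enumerate}
\item[(i)] They have the same joint density $U(a,x)$ of increment and size, the same $h$ and the same $\mu$. The difference $B_1-B_2$ depends on $x$ only.
\item[(ii)] Assume moreover that $\lambda_1=\lambda_2$ and that one of the following conditions holds:
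\begin{enumerate}
\item[(a)] newborn cells do not divide, that is $B_1(0,\cdot)=B_2(0,\cdot)=0$;
\item[(b)] $g_1$ and $g_2$ are proportional, as when growth is exponential in both models;
\item[(c)] bursts occur at a constant rate in time, that is $g_1h_1$ and $g_2h_2$ are constant.
\end{enumerate}
Then the two models have the same $B$, $g$, $\kappa$, $h$, $\mu$ and the same law of $\eps$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Under (H1)--(H3), the law of $(X,Z)$ decides whether division depends on size alone. Among the models with a given $\lambda$ in which newborn cells do not divide, it also decides whether division depends on the increment alone.
\end{corollary}

\begin{remark}
The theorem also holds when molecules are counted exactly, with geometric bursts and binomial partition at division. Indeed, write generating functions at the point $1+\theta$. A geometric burst then has the transform of an exponential one, and binomial partition replaces $\theta$ by $R\theta$. The data thus give the same function~\eqref{eq:M}, with $\eps=0$.
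\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:id}]
We omit the index of the model in statements which hold for both.

\medskip\noindent\emph{First step. The characteristics of the bursts.}
By Lemma~\ref{lem:basic}, $y_-$ is the left end of the support of $X$. For $y_-<x<x'$ and $\theta\ge0$, the quantity $\E[e^{\theta Z};x<X<x']$ is finite exactly when $\theta<\theta_0$. Hence $y_-$ and $\theta_0$ are common to the two models. So is $M$, which is continuous in $x$. We normalize $H(y_-)=0$.

Fix $x>y_-$. In~\eqref{eq:M}, the factor $Sm\Phi$ is bounded above, and bounded below by $c\,m(y)>0$, uniformly in $\theta\in[0,\theta_0)$. Since $\psi(\theta)\to\infty$,
\[
H(x)=\lim_{\theta\uparrow\theta_0}\frac{\log M(x,\theta)}{\psi(\theta)} .
\]
Therefore $\psi_1/\psi_2$ tends to some $c_0\in(0,\infty)$, and $H_2=c_0H_1$. If $y_-=0$, both burst laws are exponential with parameter $\theta_0$, so that $\psi_1=\psi_2$ and $c_0=1$.

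If $y_->0$, fix $y_-<x<x'<2y_-$. In this range $S=1$, by Lemma~\ref{lem:basic}. The integral of $m\Phi e^{-\psi H}$ over $(x,x')$ is at most $Ce^{-\psi H(x)}$, and its integral over $(y_-,x)$ is at least $ce^{-\psi H(x)/2}$. Thus
\[
\log\frac{M(x',\theta)}{M(x,\theta)}=\log\frac{w(x')}{w(x)}+\psi(\theta)\big(H(x')-H(x)\big)+O\big(e^{-\psi(\theta)H(x)/2}\big).
\]
Comparing the two models, we see that $\psi_1-c_0\psi_2$ tends to a constant faster than any power of $\theta_0-\theta$. Being meromorphic near $\theta_0$, it is constant there, hence also on $\{\operatorname{Re}\theta<\theta_0\}$. Its value at $0$ is $0$ and its limit at $-\infty$ is $c_0-1$. In both cases we obtain $\psi_1=\psi_2$ and $H_1=H_2$.

\medskip\noindent\emph{Second step. The data as a product of two triangular operators.}
Let $p$ be the order of the pole. Then $\zeta=\psi(\theta)^{-1/p}$ is a holomorphic coordinate near $\theta_0$, which we take positive for $\theta<\theta_0$. Fix $\bar x>y_-$. By Lemma~\ref{lem:basic} and Cauchy's inequalities, there is $A$ such that, for $y_-<y\le\bar x$ and $\theta$ near $\theta_0$,
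\begin{equation}\label{eq:cj}
\Phi(y,\theta)=\Phi(y,\theta_0)\sum_{j\ge0}c_j(y)\,\zeta^j,\qquad c_0(y)=1,\qquad |c_j(y)|\le A^j .
\end{equation}
We use the variable $t=H(y)\in(0,T)$, where $T=H(\bar x)$. For $y_-<x\le\bar x$ and $z>t$, define
\[
f(x,t)=\frac{U(x-y,x)\,\Phi(y,\theta_0)}{h(y)}\,\mathbf 1_{t\le H(x)},\qquad
\nu(z,t)=\sum_{j\ge1}c_j(y)\,\frac{(z-t)^{j/p-1}}{\Gamma(j/p)} .
\]
The function $f(x,\cdot)$ is bounded, and we extend it by zero to $t\ge T$. Put
\begin{equation}\label{eq:F}
F(x,\cdot)=Vf(x,\cdot),\qquad V\phi(z)=\phi(z)+\int_0^z\nu(z,t)\phi(t)\,dt .
\end{equation}
Recall that $\int_t^\infty e^{-uz}(z-t)^{j/p-1}dz=\Gamma(j/p)u^{-j/p}e^{-ut}$. For $u=\psi(\theta)$ large, \eqref{eq:M} and~\eqref{eq:cj} give
\begin{equation}\label{eq:lap}
e^{-uH(x)}M(x,\theta)=\int_0^\infty e^{-uz}F(x,z)\,dz,
\end{equation}
all sums and integrals being absolutely convergent for $u>A^p$. By injectivity of the Laplace transform, $F_1(x,\cdot)=F_2(x,\cdot)$ almost everywhere, for every $x$.

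\medskip\noindent\emph{Third step. Uniqueness of the factorization.}
For $0<t<z<T$ we have $|\nu(z,t)|\le C(z-t)^{1/p-1}$. The $k$-th iterate of this kernel is bounded by $(C\Gamma(1/p))^k(z-t)^{k/p-1}/\Gamma(k/p)$. Hence $V_1$ is inverted on $L^\infty(0,T)$ by its Neumann series, and
\[
V_1^{-1}V_2=I+W,
\]
where $W$ is an integral operator whose kernel vanishes for $t>z$ and satisfies $|W(z,t)|\le C(z-t)^{1/p-1}$. By the second step,
\[
f_1(x,\cdot)-f_2(x,\cdot)=Wf_2(x,\cdot).
\]
The left-hand side vanishes for $z>H(x)$. Put $\phi_z(y)=W(z,H(y))\,m_2(y)\,\Phi_2(y,\theta_0)$, which is integrable in $y$. For almost every $z$ we obtain
\[
\int_{y_-}^x\phi_z(y)\,S_2(y,x)\,dy=0\qquad\text{whenever }H(x)<z,
\]
first for rational $x$ and then for all $x$ by continuity. Since $S_2(x,x)=1$, differentiation gives
\[
\phi_z(x)=\int_{y_-}^xK_2(y,x)\,\phi_z(y)\,dy
\]
for almost every such $x$. As $K_2$ is bounded, Gronwall's lemma yields $\phi_z=0$. Since $m_2\Phi_2>0$, we conclude that $W=0$.

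Thus $f_1=f_2$ and $\nu_1=\nu_2$ almost everywhere. Now $(z-t)\nu(z,t)$ is a power series in $(z-t)^{1/p}$, so the coefficients $c_j(y)$ of the two models agree for almost every $y$. By~\eqref{eq:cj} and analytic continuation,
\[
\frac{\Phi_1(y,\theta)}{\Phi_1(y,\theta_0)}=\frac{\Phi_2(y,\theta)}{\Phi_2(y,\theta_0)},\qquad 0\le\theta\le\theta_0 .
\]
At $\theta=0$ both numerators equal $1$. Hence $\Phi_1=\Phi_2$ for almost every $y$, and $f_1=f_2$ gives $U_1=U_2$. Since $\bar x$ is arbitrary and $U$ is continuous, this equality holds whenever $y_-<y\le x$.

\medskip\noindent\emph{Fourth step. The coefficients.}
By~\eqref{eq:U}, $w_1(x)S_1(y,x)m_1(y)=w_2(x)S_2(y,x)m_2(y)$. It follows that $\log(w_1/w_2)$ is $C^1$ on $(y_-,\infty)$ and that
\begin{equation}\label{eq:gauge}
B_1(x-y,x)-B_2(x-y,x)=\frac d{dx}\log\frac{w_1}{w_2}(x),\qquad y_-<y\le x .
\end{equation}
This proves (i).

Under (a), taking $y=x$ shows that $w_1$ and $w_2$ are proportional. Since $G(\infty)=\infty$, we have $g(x)=\lambda\,w(x)^{-1}\int_x^\infty w$, so that $g_1=g_2$. Condition (c) implies (b), because $h_1=h_2$. Under (b), the identity $\int g(x)U(0,x)\,dx=2\lambda$ gives $g_1=g_2$. In all cases~\eqref{eq:gauge} gives $B_1=B_2$, and the two models then share $\beta$ and $\ell$.

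By~\eqref{eq:beta}, for real $\xi$,
\[
\int y^{i\xi}\beta(y)\,dy=\int r^{i\xi}\kappa(dr)\,\int x^{i\xi}\ell(x)\,dx .
\]
The last factor does not vanish near $\xi=0$, and $\int r^{i\xi}\kappa(dr)$ is an entire function of $\xi$. Hence $\kappa_1=\kappa_2$. The law of $Q$ given $Y$ is now the same in both models. So $\Phi_1=\Phi_2$ determines $\E\, e^{\theta\eps}$ on $[0,\theta_0]$, and therefore the law of $\eps$.
\end{proof}

\section{Statistical setting: the optimal rate}\label{sec:stat}

We observe $n$ independent copies $(X^{(j)},Z^{(j)})$ of $(X,Z)$, which is the usual idealization of a snapshot~\cite{DHRR,DOR}. The reporter is now \emph{calibrated}: $h$ is a known constant, and the bursts are exponential with known mean. We choose the units of size, fluorescence and time so that
\[
h=1,\qquad\psi(\theta)=\frac\theta{1-\theta},\qquad\lambda=1 .
\]
The growth rate, the division kernel and the law of the error remain unknown.

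Fix an integer $s\ge1$, a number $L\ge2$ and an interval $J=[x_1,x_2]$ with $x_2\ge2x_1>0$. Let $\CC(s,L)$ be the class of models with this reporter such that:
\begin{itemize}
\item $B(a,x)=0$ if $a=0$ or $x\le1/L$, and $\kappa$ is supported in $[1/L,1-1/L]$;
\item $\E\, e^{2|\eps|}\le L$, and $\beta\ge1/L$ on $J$;
\item the derivatives of $B$ of orders $0,\dots,s$, and those of $\log(g(x)/x)$ of orders $0,\dots,s+1$, are continuous and bounded in absolute value by $L(1+x)^L$.
\end{itemize}
We estimate $B$ on $\DD=\{(a,x):a\ge0,\ x\in J,\ x-a\in J\}$.

\subsection{The estimator and its risk}

Let $\|\cdot\|$ be the norm of $L^2([0,x_2]\times[0,1/4])$, and put
\[
\Lambda(x,\theta)=\E[e^{\theta Z};X\le x],\qquad\widehat\Lambda_n(x,\theta)=\frac1n\sum_{j=1}^ne^{\theta Z^{(j)}}\mathbf 1_{X^{(j)}\le x}.
\]
Fix a sequence of models of $\CC(s,L)$ whose functions $\Lambda$ are dense among those of the class. Select the first one which minimizes $\|\Lambda-\widehat\Lambda_n\|$ up to $1/n$, and let $\widehat B_n$ be its division rate.

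\begin{theorem}\label{th:rate}
Let $L$ be large enough, depending on $s$ and $J$. There are $c,C>0$ such that, for $n$ large,
\[
c\Big(\frac{\log\log n}{\log n}\Big)^s\le\inf_{\widetilde B_n}\sup_{\CC(s,L)}\E\|\widetilde B_n-B\|_{L^\infty(\DD)}\le\sup_{\CC(s,L)}\E\|\widehat B_n-B\|_{L^\infty(\DD)}\le C\Big(\frac{\log\log n}{\log n}\Big)^s,
\]
the infimum being over all estimators. The lower bound remains true if $g(x)=x$, $\kappa=\delta_{1/2}$, and $\eps$ has a known centred triangular density of any fixed width at most $1$ (on which $c$ then depends).
\end{theorem}

Rates of this form are known for Poisson mixtures~\cite{Hen,RR}. As there, the proofs use polynomial approximation and matching of moments. The new difficulty is that the mixed laws involve the inherited amount $Q$, which depends on the unknown $B$. The upper bound rests on a quantitative form of Theorem~\ref{th:id}. We write
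\[
\rho(\delta)=\Big(\frac{\log\log(1/\delta)}{\log(1/\delta)}\Big)^s .
\]

\begin{prop}\label{prop:stab}
There are $C,\delta_0>0$, depending only on $s,L,J$, such that any two models of $\CC(s,L)$ with $\|\Lambda_1-\Lambda_2\|\le\delta\le\delta_0$ satisfy $\|B_1-B_2\|_{L^\infty(\DD)}\le C\rho(\delta)$.
\end{prop}

\subsection{Proof of the upper bound}

\begin{lemma}\label{lem:mom}
Let $\|\phi\|_{C^s[0,1]}\le1$. Assume that, for some number $\alpha$,
\[
\Big|\int_0^1z^k\phi(z)\,dz+\alpha\Big|\le\eta\,k!\qquad\text{for all }k\ge0 .
\]
If $\eta$ is small enough, depending on $s$ only, then $\|\phi\|_\infty\le C_s\,\rho(\eta)$.
\end{lemma}

\begin{proof}
Let $t\in[0,1]$ and $N\ge1$. Substitute $z=(1+\cos\vartheta)/2$ and convolve $\mathbf 1_{[0,t]}$ with Jackson's kernel, a nonnegative trigonometric polynomial of degree at most $N$, of mass $1$ and first absolute moment $O(1/N)$. We get a polynomial $q$ of degree at most $N$ with $0\le q\le1$ on $[0,1]$ and $\|q-\mathbf 1_{[0,t]}\|_{L^1}\le C/N$.

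The polynomial $P=(1-z^N)q$ satisfies the same two bounds and has degree at most $2N$. Being bounded by $1$ on $[0,1]$, it has coefficients whose absolute values sum to at most $C^N$. Since $P(1)=0$, the number $\alpha$ cancels, and $|\int P\phi|\le\eta\,C^N(2N)!$. Hence
\[
\sup_t\Big|\int_0^t\phi\Big|\le\frac{C_1}N\|\phi\|_\infty+\eta\,C^N(2N)! .
\]
We apply the interpolation inequality $\|\phi\|_\infty\le C_2\big(\epsilon^{-1}\sup_t|\int_0^t\phi|+\epsilon^s\|\phi^{(s)}\|_\infty\big)$, valid for $0<\epsilon\le1$, with $\epsilon=2C_1C_2/N$. For $N$ large it gives
\[
\|\phi\|_\infty\le C\big(N^{-s}+\eta\,NC^N(2N)!\big).
\]
For $N=\lfloor\log(1/\eta)/(4\log\log(1/\eta))\rfloor$, the second term is at most $\eta^{1/2-o(1)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
All constants are uniform over the class, and $\Delta$ denotes the difference between the two models. We have $y_-\ge x_0:=L^{-2}$. We take $G(x_0)=0$, $H(x)=x$ and $\theta_1=1+1/L$.

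\medskip\noindent\emph{First step. Regularity.}
Put $\Psi^0(y,\theta)=m(y)\,\E[e^{\theta Q}\mid Y=y]$ and $\Psi=m\Phi=\Psi^0\,\E e^{\theta\eps}$, both extended by zero to $y\le y_-$. By the proof of Lemma~\ref{lem:basic}, and since $Q\ge0$, they are holomorphic in $|\theta|<\theta_1$ and uniformly bounded for bounded $y$. Conditioning on the mother by~\eqref{eq:back} gives
\begin{equation}\label{eq:rec}
\Psi^0(y,\theta)=2\int e^{G(y)-G(y/r)}\int_0^{y/r}K\Big(y',\frac yr\Big)e^{\psi(r\theta)(y/r-y')}\,\Psi^0(y',r\theta)\,dy'\,\frac{\kappa(dr)}r .
\end{equation}
Here $|r\theta|\le1-L^{-2}$, the kernel $K$ is $C^s$, and the inner integral vanishes for $y\le x_0$. So $\Psi^0$ is continuous in $y$, and for $j<s$ a bound in $C^j[0,LT]$ gives a bound in $C^{j+1}[0,T]$. Hence
\begin{equation}\label{eq:reg}
\|\Psi(\cdot,\theta)\|_{C^s[0,x_2]}\le C,\qquad|\theta|<\theta_1 .
\end{equation}

\medskip\noindent\emph{Second step. Continuation around the pole.}
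Formula~\eqref{eq:M} extends $M(x,\cdot)$ holomorphically to $\Omega=\{|\theta|<\theta_1,\ \theta\ne1\}$. By~\eqref{eq:reg}, $M$, $\partial_xM$ and $\partial_x^2M$ are bounded for $x\le x_2$, locally uniformly in $\Omega$.

In particular $\Lambda=\int_0^xM$ is Lipschitz on $[0,x_2]\times[0,1/4]$, so that $|\Delta\Lambda|\le C\delta^{1/2}$ there. Interpolating with the bound on $\partial_x^3\Lambda$, we get $|\Delta M|+|\partial_x\Delta M|\le C\delta^{1/6}$ on this rectangle.

We now use the two-constants theorem: a holomorphic function bounded by $1$ on a bounded domain, and by $\epsilon$ on a segment in it, is bounded by $\epsilon^{\gamma}$ on any compact subset, where $\gamma>0$ depends only on these three sets. Write $\theta=u/(1+u)$, so that $\psi(\theta)=u$, and put $\widetilde M(x,u)=e^{-ux}M(x,\theta)$. Choose $A\ge1/x_0$ so large that $|u|\ge A$ implies $\theta\in\Omega$, and that~\eqref{eq:cj} holds for $|u|>A$ and $y\le x_2$, with $\zeta=1/u$. Then, for some $\gamma>0$,
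\begin{equation}\label{eq:ann}
|\Delta\widetilde M|+|\partial_x\Delta\widetilde M|\le C\eta,\qquad\eta=\delta^\gamma,\qquad 2A\le|u|\le5A,\quad x\le x_2 .
\end{equation}

\medskip\noindent\emph{Third step. Stability of $F$.}
Define $f$, $V$ and $F$ as in~\eqref{eq:F}, with $p=1$ and $t=y$. We set $f(x,y)=0$ and $\nu(z,y)=0$ for $y\le y_-$. Then $f(x,y)=w(x)S(y,x)\Psi(y,1)$ for $y\le x$, and the kernel $\nu$ is bounded on $[0,x_2]^2$. We claim that
\begin{equation}\label{eq:dF}
|\Delta F(x,z)|\le C\rho(\delta)\quad(x,z\le x_2),\qquad|\partial_x\Delta F(x,z)|\le C\rho(\delta)\quad(z\le x\le x_2).
\end{equation}
We may assume $x\ge x_0$, since $F(x,\cdot)=0$ otherwise. For $z>x$, the residue theorem gives
\[
F(x,z)=\frac1{2\pi i}\oint_{|u|=2A}e^{uz}\,\widetilde M(x,u)\,du .
\]
By~\eqref{eq:ann}, $\Delta F$ and $\partial_x\Delta F$ are $O(\eta e^{2Az})$ in this range. The identity~\eqref{eq:lap} holds for $\operatorname{Re}u>A$, so that
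\[
\int_0^xe^{-uz}\Delta F(x,z)\,dz=\Delta\widetilde M(x,u)-\int_x^\infty e^{-uz}\Delta F(x,z)\,dz .
\]
On the disc $|u-4A|\le A$, the right-hand side and its derivative in $x$ are $O(\eta)$. Cauchy's inequalities at $u=4A$ then give
\[
\Big|\int_0^xz^k\phi(z)\,dz+\alpha x^k\Big|\le C\eta\,k!\,A^{-k},\qquad k\ge0,
\]
in two cases: for $\phi=e^{-4Az}\Delta F(x,z)$ with $\alpha=0$, and for $\phi=e^{-4Az}\partial_x\Delta F(x,z)$ with $\alpha=e^{-4Ax}\Delta F(x,x)$.

Both functions are bounded in $C^s[0,x]$. Indeed, by~\eqref{eq:reg} and Cauchy's formula, $c_j\Psi(\cdot,1)$ has $C^s$ norm at most $CA^j$. On $[0,x]$, the function $F(x,\cdot)$ is the sum over $j\ge0$ of the $j$-fold primitives of $w(x)S(\cdot,x)c_j\Psi(\cdot,1)$, and this series converges in $C^s$. The same holds for $\partial_xF$, with $w'S-wK$ in place of $wS$. Since $Ax\ge1$, Lemma~\ref{lem:mom} applies after rescaling, and~\eqref{eq:dF} follows.

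\medskip\noindent\emph{Fourth step. Stability of the factorization.}
On $[0,x_2]$ write again $V_1^{-1}V_2=I+W$. The kernels of $W$ and of $V_1^{-1}-I$ are bounded, and
\begin{equation}\label{eq:df}
\Delta f(x,\cdot)=Wf_2(x,\cdot)+V_1^{-1}\Delta F(x,\cdot).
\end{equation}
Fix $z\le x_2$, and put $\phi_z=W(z,\cdot)\Psi_2(\cdot,1)$ and $\Theta(x)=\int_0^x\phi_z$. Note that $\Theta=0$ on $[0,x_0]$. For $x<z$ we have $\Delta f(x,z)=0$, and $w_2$ is bounded below on $[x_0,x_2]$. So~\eqref{eq:dF} and~\eqref{eq:df} give
\[
\Theta(x)-\int_0^x\Theta(y)\,\partial_yS_2(y,x)\,dy=\int_0^x\phi_z(y)S_2(y,x)\,dy=O(\rho(\delta)).
\]
By Gronwall's lemma, $|\Theta|\le C\rho(\delta)$ on $[0,z]$.

Now let $z\le x$, with $z,x\in J$. Then $Wf_2(x,z)=\int_0^z\Theta'(y)\,w_2(x)S_2(y,x)\,dy$. An integration by parts shows that this quantity and its derivative in $x$ are $O(\rho(\delta))$. The last term of~\eqref{eq:df} at the point $z$ involves only the values of $\Delta F(x,\cdot)$ on $[0,z]$, so it satisfies the same bounds by~\eqref{eq:dF}. Thus
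\[
|\Delta f(x,z)|+|\partial_x\Delta f(x,z)|\le C\rho(\delta).
\]
In this range $\partial_xf$ is bounded and $f\ge c>0$, because $\beta\ge1/L$ and $\Phi(\cdot,1)\ge\E\,e^\eps\ge1/L$. Finally $\partial_x\log f(x,z)=w'(x)/w(x)-B(x-z,x)$ and $B(0,x)=0$, so that
\[
B(x-z,x)=\frac{\partial_xf}f(x,x)-\frac{\partial_xf}f(x,z).
\]
The proposition follows.
\end{proof}

By Lemma~\ref{lem:basic}, $\E[e^{2\theta Z};X\le x_2]\le C$ for $0\le\theta\le1/4$, hence $\E\|\widehat\Lambda_n-\Lambda\|^2\le C/n$. The function $\Lambda$ of the selected model is within $2\|\widehat\Lambda_n-\Lambda\|+1/n$ of the true one. This distance is at most $n^{-1/4}$ outside an event of probability $O(n^{-1/2})$. Since $B$ is uniformly bounded on $\DD$, Proposition~\ref{prop:stab} gives the upper bound of Theorem~\ref{th:rate}.

\subsection{Proof of the lower bound}

Let $g(x)=x$ and $\kappa=\delta_{1/2}$, and let $\eps$ be as in the statement, so that $|\E\, e^{i\xi\eps}|\le C/(1+\xi^2)$. With $\pi\propto y\beta(y)\propto m(y)$, Equation~\eqref{eq:beta} reads
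\[
\pi(y)=2\int_0^{2y}K(y',2y)\,\pi(y')\,dy' .
\]
It says that $\pi$ is invariant for the Markov chain of birth sizes along a lineage. We rescale $\Psi^0$ so that $\Psi^0(\cdot,0)=\pi$. Then~\eqref{eq:rec} becomes
\begin{equation}\label{eq:rec2}
\Psi^0(y,\theta)=2\int_0^{2y}K(y',2y)\,e^{\psi(\theta/2)(2y-y')}\,\Psi^0(y',\theta/2)\,dy' .
\end{equation}
This identity also holds for all $\theta=i\xi$ with $\xi$ real. For such $\theta$ we have $\operatorname{Re}\psi\le0$ and $|\psi|\le\min(1,|\xi|)$.

\medskip\noindent\emph{First step. A reference model.}
Let $d=x_1/10$. Let $\omega$ be smooth and nondecreasing, zero exactly on $(-\infty,0]$, and equal to $1$ on $[1,\infty)$. Put $\chi(y)=\omega(17d-y)$, $b(x)=\frac12e^{-x}\omega(x-18d)$ and
\[
B_0(x-y,x)=\frac{\chi(y)b(x)}{1-\chi(y)\int_0^xb}+(x-y)\,\omega(x-26d).
\]
This rate satisfies (H1) and $B_0(0,\cdot)=0$. The mean increment at division is bounded uniformly in the birth size. The chain of birth sizes is thus a Feller chain on $[9d,\infty)$ with $\E[Y'\mid Y]\le Y/2+C$, where $Y'$ is the next birth size. By the Krylov--Bogoliubov theorem it has an invariant probability. This probability has a density $\pi$, which gives a steady state.

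The last assertion of Lemma~\ref{lem:basic}(i) forces first $2y_-\le26d$ and then $2y_-\le18d$. Hence $y_-=9d$, and $\beta$ is bounded below on $J$.

For $x\le26d$ we have $K_0(y,x)=\chi(y)b(x)$. By~\eqref{eq:rec2}, for $y\le13d$ the density $\pi(y)$ is proportional to $b(2y)$, and
\begin{equation}\label{eq:prod}
\Psi^0_0(y,i\xi)=\pi(y)\,e^{2y\psi(i\xi/2)}\,q(\xi),\qquad|q(\xi)|\le e^{17d},
\end{equation}
where $q$ does not depend on $y$.

\medskip\noindent\emph{Second step. A perturbation.}
Take $N+1$ smooth bumps of width of order $1/N$, rescaled from a fixed one, with disjoint supports in $[10d,12d]$. Some nonzero linear combination $\varphi$ of them is orthogonal to all polynomials of degree less than $N$. We normalize it by $\|\varphi\|_\infty=N^{-s}$, so that $\|\varphi\|_{C^s}\le C$. Fix a smooth $v\ne0$ supported in $[19d,20d]$ with $\int v=0$, and put
\[
K_1(y,x)=K_0(y,x)+\frac{\varphi(y)}{\pi(y)}v(x),\qquad S_1(y,x)=S_0(y,x)-\frac{\varphi(y)}{\pi(y)}\int_0^xv .
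\]
Define $B_1(x-y,x)=K_1(y,x)/S_1(y,x)$. The perturbation is supported in the rectangle $[10d,12d]\times[19d,20d]\subset J^2$, where $K_0$ and $S_0$ are bounded below. For $N$ large, $B_1$ is therefore positive exactly where $B_0$ is. Since $\int\varphi=0$, the density $\pi$ remains invariant, and the two models have exactly the same size distribution. Both belong to $\CC(s,L)$ if $L$ is large, independently of $N$.

On the rectangle, $K$ is a Lipschitz function of $B|_\DD$ for the uniform norm, as long as $B$ stays bounded. Hence
\begin{equation}\label{eq:sep}
\|B_1-B_0\|_{L^\infty(\DD)}\ge cN^{-s}.
\end{equation}

\medskip\noindent\emph{Third step. Distance between the observations.}
By~\eqref{eq:prod},
\[
I(\xi):=\int\frac{\varphi(y)}{\pi(y)}\,e^{-y\psi(i\xi)}\,\Psi_0^0(y,i\xi)\,dy=q(\xi)\int\varphi(y)\,e^{y(2\psi(i\xi/2)-\psi(i\xi))}\,dy .
\]
When the exponential is expanded, its first $N$ terms do not contribute. So $|I(\xi)|\le\epsilon_N\min(1,|\xi|)$, with $\epsilon_N=C^N/N!$.

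Let $e(\xi)=\int|\Psi_1^0-\Psi_0^0|(y,i\xi)\,dy$. Subtracting the two versions of~\eqref{eq:rec2} gives
\[
e(\xi)\le e(\xi/2)+\|v\|_{L^1}\,|I(\xi/2)| .
\]
By dominated convergence $e(\xi)\to0$ as $\xi\to0$, and iteration yields $e(\xi)\le C\epsilon_N\log(2+|\xi|)$. Since $w\propto x^{-2}$, formula~\eqref{eq:M} at $\theta=i\xi$ gives
\[
|M_1-M_0|(x,i\xi)\le\frac C{x^2}\,\frac{e(\xi)+|I(\xi)|}{1+\xi^2} .
\]
By Fourier inversion, the two densities of $(X,Z)$ differ by at most $C\epsilon_Nx^{-2}\mathbf 1_{x\ge9d}$.

The telescoping sum of Lemma~\ref{lem:basic} gives $\E|Z|\le\E X+1$. This is finite and independent of $N$, since $w\propto x^{-2}$ and the mean increments are bounded. Truncating at $|Z|\le\epsilon_N^{-1/2}$, we find that the total variation distance between the two laws of $(X,Z)$ is at most $C\epsilon_N^{1/2}$.

Take $N=\lceil3\log n/\log\log n\rceil$. Then $\epsilon_N=n^{-3+o(1)}$, and the distance between the laws of the two $n$-samples tends to $0$. By Le Cam's two-point inequality, every estimator has risk at least $\frac14\|B_1-B_0\|_{L^\infty(\DD)}$ under one of the two models, for $n$ large. With~\eqref{eq:sep}, this completes the proof of Theorem~\ref{th:rate}.\qed

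\section{Discussion}\label{sec:disc}

Within the model considered, Theorem~\ref{th:id} answers the general question of~\cite{DOR}: a variable with no influence on division reveals the hidden trait, and the way division depends on it need not be postulated. Theorem~\ref{th:rate} shows that the fully nonparametric problem is severely ill-posed, and that ignorance of $g$, $\kappa$ and the error law does not worsen its rate. Coarser questions can be answered much faster.

\subsection*{A variant with a parametric rate}

Size control is often summarized by the slope $\alpha$ of the mean division size against the birth size~\cite{Amir}. It equals $0$ for an ideal sizer and $1$ for the adder.

Let $g(x)=\tau x$, $\kappa=\delta_{1/2}$ and $\eps=0$, and let $h$ be an unknown constant. Denote by $\E_\pi$ the expectation for the stationary chain of birth sizes, in which $Y=Y_0$ has predecessors $Y_1,Y_2,\dots$ and successor $Y'$. By~\eqref{eq:U}, for a function $\phi$ of the size and of the birth sizes $Y_0,Y_1,\dots$,
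\begin{equation}\label{eq:lin}
c\,\E\,\phi(X)=\E_\pi\int_Y^{2Y'}\phi(x)\,\frac{dx}{x^2},\qquad c=\tfrac12\E_\pi Y^{-1}.
\end{equation}
We take~\eqref{eq:lin} as the definition of the snapshot for any stationary Markov chain with $2Y'>Y$. This allows a maximal size, and (H1)--(H2) are not needed.

\begin{prop}
In this setting, assume that $\E_\pi[2Y'\mid Y]=\alpha Y+\mathrm{const}$. Assume that $Y$ is nonconstant, bounded away from $0$, and has moments of all orders, and that $\mu$ has a fourth moment. Put $T=(Z-X\,\E Z/\E X)^2$. Then
\[
\frac{c\,\E[X^2T]}{2\,\E[T/X]}=\frac56\,\bar y^2+\Big(7\,\frac{4-\alpha}{8-\alpha}-\frac32\Big)\sigma^2,
\]
where $c=\log2/\E X$, $\bar y=c\,\E X^2$ and $\sigma^2=\frac23c\,\E X^3-\bar y^2>0$. Replacing expectations by sample means gives an estimator of $\alpha$ with error $O(n^{-1/2})$ in probability, which uses neither $h$ nor $\mu$.
\end{prop}

\begin{proof}
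Formula~\eqref{eq:lin} with $\phi=x,x^2,x^3$ gives the value of $c$, and shows that $\bar y$ and $\sigma^2$ are the mean and variance of $Y$ under $\pi$. Given $X$ and all the birth sizes, $Z$ has mean $c_1X$ and variance $c_2(X+D)$, where
\[
c_j=h\int z^j\mu(dz),\qquad D=-Y+\sum_{k\ge1}4^{-k}(2Y_{k-1}-Y_k).
\]
The value $D'$ in the next generation satisfies $D=4D'+2Y'$. By~\eqref{eq:lin} and stationarity,
\begin{align*}
c\,\E[D/X]&=\tfrac12\,\E_\pi\Big[\frac D{Y^2}-\frac{4D'+2Y'}{4Y'^2}\Big]=-\frac c2,\\
c\,\E[X^2D]&=\E_\pi\big[2Y'(4D'+2Y')-YD\big]=7\,\E_\pi[YD]+4\,\E_\pi Y^2 .
\end{align*}
The first identity gives $2\,\E[T/X]=c_2$. Since the covariance of $Y$ and $Y_k$ is $(\alpha/2)^k\sigma^2$,
\[
\E_\pi[Y(D+Y)]=\frac{\bar y^2}3+\frac{4-\alpha}{8-\alpha}\,\sigma^2 .
\]
Inserting this in $\E[X^2T]=c_2\,\E[X^3+X^2D]$ gives the formula. It expresses $\alpha$ as a smooth function of finitely many expectations of square-integrable variables, and the delta method concludes.
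\end{proof}

\subsection*{Role of the assumptions and open questions}

Some assumption on the way the reporter is produced is necessary. In the setting just described, a reporter produced without noise equals $c_1X$. If molecules are produced one at a time and partitioned binomially, their number is Poisson with mean $hX$, whatever the history of the cell. This is an instance of the stochastic concentration homeostasis of~\cite{TS}. In both cases the reporter adds nothing to the size.

The proof of Theorem~\ref{th:id} uses that the reporter is stable, that the burst law does not depend on size, and that $\kappa$ stays away from $0$ and $1$. It does not cover errors on the measured sizes, growth rates which vary from cell to cell, or division rules which remember more than the birth size. The optimal rate when $h$ and $\mu$ are unknown also remains open. Finally, $\widehat B_n$ is a theoretical construction, and we have not studied its numerical implementation.

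\end{document}
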